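\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Fano}{\mathbb{F}}
\newcommand{\co}{\operatorname{co}_2}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\exco}{\operatorname{exco}_2}

\title{Bounding Fano-Free 3-Graphs Without Large SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lidick\'y and Volec used very large flag algebra computations to bound the Tur\'an density and the codegree squared density of fourteen 3-uniform hypergraphs. This note simplifies only a part of their result. It does not reprove their numerical bounds, and in particular not those for the tetrahedron and for the tetrahedron minus an edge.

We give a short, self-contained proof by hand of their two sharp bounds for the Fano plane, $3/4$ and $5/8$. The first is a classical theorem of de Caen and F\"uredi, and the new material concerns the second. The earlier proof of that bound, by Hou, Liu and Zhang, needs a flag algebra computation, a stability theorem for multigraphs and a refinement of the Ahlswede--Katona theorem. We replace all three by two elementary counting lemmas.
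\end{abstract}

\section{Introduction}

In 2026, Lidick\'y and Volec~\cite{LV} applied Razborov's flag algebras~\cite{Razborov} to Tur\'an problems whose semidefinite programs have millions of constraints. Their main result is a list of 28 upper bounds, two for each of fourteen 3-graphs~\cite[Table~2]{LV}. It includes $\pi(K_4)\le 0.557522$ and $\pi(K_4^-)\le 0.286504$. Four of the bounds can be rounded to exact values, and two of those four concern the Fano plane $\Fano$.

We have not found a simpler proof of the whole list. In this note we prove the two bounds for $\Fano$, at their exact values and without a computer. The other 26 bounds are not proved here.

The Tur\'an density of $\Fano$ was determined by de Caen and F\"uredi~\cite{dCF}. The extremal number was found for large $n$ by F\"uredi and Simonovits~\cite{FS} and by Keevash and Sudakov~\cite{KS}, and for all $n$ by Bellmann and Reiher~\cite{BR}. Balogh, Clemen and Lidick\'y~\cite{survey} conjectured that the same extremal 3-graph maximizes the sum of the squared codegrees, which would give the codegree squared density $5/8$. Brooks and Linz~\cite{BL} proved the upper bound $11/16$, and Hou, Liu and Zhang~\cite{HLZ} settled the conjecture for large $n$.

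We know of two proofs of the value $5/8$, and both use a computer. The one in~\cite{LV} is a certificate for a program with $5{,}801{,}780$ constraints. The one in~\cite{HLZ} has two cases. If the 3-graph has no $K_5$, it applies the flag algebra theorem $\pi_{\ell_2}(K_5)=5/8$ from~\cite{BCL}. Otherwise, it shows that some vertex has too small a degree for the 3-graph to be extremal. This second case requires a stability version of a multigraph theorem from~\cite{BR}, together with a refinement of the Ahlswede--Katona theorem~\cite{AK} that is proved in a separate paper.

We keep the two cases of Hou, Liu and Zhang and shorten each of them. In the first case, de Caen's count of tetrahedra~\cite{deCaen} is enough, because the number of edges is already bounded. In the second case, we delete a vertex of minimum degree in the \emph{whole} 3-graph and use this minimality to bound the loss (Lemma~\ref{lem:delete}). The unrefined multigraph theorem then suffices. To our knowledge, this deletion lemma and this use of de Caen's count are new.

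The results are stated in Section~\ref{sec:results}. Section~\ref{sec:links} proves the known facts about links that we need, and Section~\ref{sec:method} contains the new argument. The lower bounds are in Section~\ref{sec:construction}, and Section~\ref{sec:exact} identifies the extremal 3-graph.

\section{Results on the Fano plane}\label{sec:results}

We write $K_p$ for the complete 3-graph on $p$ vertices, and
\[
\Fano=\{123,345,156,246,147,257,367\}.
\]
For a 3-graph $G$, let $e(G)$ be its number of edges, $\deg(v)$ the number of edges through a vertex $v$, and $\delta(G)$ the smallest degree. The \emph{codegree} $d(uv)$ counts the edges through both $u$ and $v$, and
\[
\co(G)=\sum_{uv\in\binom{V(G)}2}d(uv)^2 .
\]
The largest values of $e(G)$ and $\co(G)$ among $F$-free 3-graphs on $n$ vertices are denoted by $\ex(n,F)$ and $\exco(n,F)$. The two densities are
\[
\pi(F)=\lim_{n\to\infty}\frac{\ex(n,F)}{n^3/6},
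\qquad
\pi_{\ell_2}(F)=\lim_{n\to\infty}\frac{\exco(n,F)}{n^4/2}.
\]
All constants hidden in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
We have $\ex(n,\Fano)=\frac18n^3+O(n^2)$ and $\exco(n,\Fano)=\frac5{16}n^4+O(n^3)$. In particular,
\[
\pi(\Fano)=\frac34\qquad\text{and}\qquad\pi_{\ell_2}(\Fano)=\frac58 .
\]
\end{theorem}

The proof of Theorem~\ref{thm:main} quotes no other result. If we also quote the exact value of $\ex(n,\Fano)$, the same lemmas give the exact theorem of~\cite{HLZ}. Let $B_n$ be the 3-graph with two parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ whose edges are the triples meeting both parts.

\begin{theorem}[Hou, Liu and Zhang~\cite{HLZ}]\label{thm:exact}
For all sufficiently large $n$, the only $\Fano$-free 3-graph on $n$ vertices that maximizes $\co$ is $B_n$.
\end{theorem}

The paper~\cite{HLZ} also contains a minimum degree stability theorem, which we do not reprove.

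\section{Introduction to link multigraphs}\label{sec:links}

Nothing in this section is new, and we include the proofs so that the whole argument can be checked in one place. The method is due to de Caen and F\"uredi~\cite{dCF}. The case $p=4$ of Lemma~\ref{lem:multi} comes from~\cite{dCF,FS}. The case $p=5$ is the asymptotic form of~\cite[Proposition~3.4]{BR}, with essentially the same proof.

Let $L_1,\dots,L_p$ be graphs on a common vertex set. A \emph{crossing} is a set of four vertices whose three perfect matchings lie in $L_i$, $L_j$ and $L_k$, respectively, for three distinct indices $i,j,k$.

\begin{lemma}\label{lem:multi}
Let $(p,\alpha)$ be $(4,3)$ or $(5,7/2)$. If graphs $L_1,\dots,L_p$ on $m$ common vertices have no crossing, then they have at most $\alpha m^2/2+O(m)$ edges in total.
\end{lemma}

\begin{proof}
The \emph{weight} $\mu(xy)$ of a pair is the number of indices $i$ with $xy\in L_i$. The weight of a matching, or of a set of vertices, is the total weight of its pairs. It suffices to find a vertex $x$ with $\sum_{y\neq x}\mu(xy)\le\alpha m+15$, since we can then delete it and repeat.

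Suppose there is no such vertex. Take any list $x_1,\dots,x_k$ of $k\le4$ vertices, with repetitions allowed. Each $x_i$ sends weight at most $15$ to the other listed vertices, and hence more than $\alpha m$ to the unlisted ones. So
\begin{equation}\label{eq:extend}
\mu(x_1w)+\dots+\mu(x_kw)>k\alpha\quad\text{for some unlisted vertex }w.
\end{equation}
A two-edge matching of weight $s$ lies in at least $s-p$ of the graphs. Hence, if $s_1\ge s_2\ge s_3$ are the weights of the perfect matchings of a 4-set, we cannot have
\begin{equation}\label{eq:greedy}
s_1\ge p+3,\qquad s_2\ge p+2,\qquad s_3\ge p+1,
\end{equation}
as three distinct indices could then be chosen greedily. Note also that $s_1\le 2p$.

Let $p=4$. Starting from any vertex and using~\eqref{eq:extend} three times, we get a 4-set of weight at least $4+7+10=21$. Since $s_1\le8$, it has $s_2\ge7$ and $s_3\ge5$. Thus~\eqref{eq:greedy} holds, a contradiction.

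Let $p=5$. A 4-set of weight at least $23$ has $s_1\ge8$ and $s_2\ge7$. It therefore has a perfect matching of weight at most $5$, which we call \emph{light}. In particular, no 4-set has weight above $25$, and by~\eqref{eq:extend} no 3-set has weight $15$. We claim that
\begin{equation}\label{eq:triangle}
\text{no three vertices satisfy }\mu(xy)=\mu(xz)=5\text{ and }\mu(yz)\ge3 .
\end{equation}
Otherwise, \eqref{eq:extend} applied to $x,x,y,z$ gives $w$ with $2\mu(xw)+\mu(yw)+\mu(zw)\ge15$. Then $\mu(xw)\ge3$, and $xyzw$ has weight at least $13+10=23$. Its light matching is not $\{xw,yz\}$, so by symmetry we may assume $\mu(zw)=0$. This forces $\mu(xw)=\mu(yw)=5$, so $xyw$ has weight $15$, which is impossible.

Now take a pair $xy$ of maximum weight $M$. By~\eqref{eq:extend} we have $M\ge4$, some $z$ sends weight at least $8$ to $\{x,y\}$, and some $w$ sends weight at least $11$ to $\{x,y,z\}$. The set $xyzw$ has weight at least $M+19\ge23$, so it has a light matching. Hence $M+19\le4M+5$, which gives $M=5$. By~\eqref{eq:triangle}, $\mu(xz)=\mu(yz)=4$. All pairs in $xyz$ thus have weight at least $4$, so the pair through $w$ in the light matching has weight at most $1$. The other two pairs through $w$ must both have weight $5$, contrary to~\eqref{eq:triangle}.
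\end{proof}

\begin{corollary}\label{cor:links}
Let $G$ be an $\Fano$-free 3-graph on $n$ vertices. Then $e(G)\le\frac18n^3+O(n^2)$. If $G$ contains $K_5$, then also $\delta(G)\le\frac7{20}n^2+O(n)$.
\end{corollary}

\begin{proof}
Suppose that $v_1,\dots,v_p$ span $K_p$, where $p\in\{4,5\}$. On the remaining vertices, let $L_i$ consist of the pairs $xy$ such that $v_ixy$ is an edge. A crossing with indices $i,j,k$ gives six edges of $G$, which form a Fano plane together with $v_iv_jv_k$. So Lemma~\ref{lem:multi} applies. Only $O(n)$ edges contain two or more of the $v_i$, and hence $p\,\delta(G)\le\alpha n^2/2+O(n)$. For $p=5$ this is the second assertion.

For $p=4$ it gives $\delta(G)\le\frac38n^2+O(n)$. This bound also holds when $G$ has no $K_4$, because averaging over 4-sets then gives $e(G)\le\frac34\binom n3$. So it holds for every $\Fano$-free 3-graph, and deleting vertices of minimum degree one at a time proves the first assertion.
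\end{proof}

\section{Bounding the codegree squared sum}\label{sec:method}

Neither of the two lemmas in this section involves the Fano plane.

\subsection{3-graphs without \texorpdfstring{$K_5$}{K5}}

For $n\ge4$, put $a=\lfloor n/2\rfloor$, $b=\lceil n/2\rceil$ and
\[
c_n=2n-3+\frac{2(a-1)(b-1)}{n-2}.
\]
Since $(a-1)(b-1)\le(n-2)^2/4$, we have $c_n\le5n/2$.

\begin{lemma}\label{lem:K5}
Every $K_5$-free 3-graph $G$ on $n\ge4$ vertices satisfies $\co(G)\le c_n\,e(G)$.
\end{lemma}

The first half of the proof is de Caen's version of the Moon--Moser argument~\cite{deCaen}. The second half writes $\co(G)$ as a sum over the edges, as in~\cite{BCL}.

\begin{proof}
For an edge $T$, let $k(T)$ be the number of copies of $K_4$ containing $T$. Put $S=\sum_Tk(T)$, so that $G$ has $S/4$ copies of $K_4$.

Fix one copy $Q$ and a vertex $w\notin Q$. As $G$ has no $K_5$, some pair in $Q$ does not form an edge with $w$. This pair lies in two of the four triples of $Q$, so $w$ extends at most two of the four to a $K_4$. Therefore $\sum_{T\subset Q}k(T)\le4+2(n-4)=2(n-2)$. Summing over $Q$ gives
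\[
\sum_Tk(T)^2\le\frac{n-2}2\,S .
\]
No integer lies strictly between $a-1$ and $b-1$, and these two numbers add up to $n-2$. Hence
\begin{equation}\label{eq:S}
0\le\sum_T\bigl(k(T)-(a-1)\bigr)\bigl(k(T)-(b-1)\bigr)\le(a-1)(b-1)\,e(G)-\frac{n-2}2\,S .
\end{equation}

Next fix an edge $T$. Exactly $k(T)$ vertices outside $T$ form an edge with all three pairs of $T$, and each of the others does so with at most two. So the three codegrees in $T$ add up to at most $3+2(n-3)+k(T)$. A pair $uv$ lies in $d(uv)$ edges, and therefore
\[
\co(G)=\sum_T\sum_{uv\subset T}d(uv)\le(2n-3)\,e(G)+S .
\]
Bounding $S$ by~\eqref{eq:S} completes the proof.
\end{proof}

\subsection{Deleting a vertex of minimum degree}

\begin{lemma}\label{lem:delete}
If $v$ is a vertex of minimum degree in a 3-graph $G$ on $n$ vertices, then
\[
\co(G)-\co(G-v)\le6e(G)+\frac{4\delta(G)^2}{n}.
\]
\end{lemma}

\begin{proof}
For $u\ne v$ let
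\[
x_u=d(uv),\qquad y_u=\sum_{w:\;uvw\in E(G)}d(uw),
\]
and let $x_v=y_v=0$. Deleting $v$ removes the pairs through $v$, and it lowers $d(uw)$ by one whenever $uvw$ is an edge. Such an edge lowers $d(uw)^2$ by $2d(uw)-1$, and it contributes $d(uw)$ to each of $y_u$ and $y_w$. Thus
\[
\co(G)-\co(G-v)\le\sum_u\,(x_u^2+y_u).
\]
We have two bounds on $y_u$. It is a sum of $x_u$ codegrees, so $y_u\le nx_u$. It is also at most the sum of all the codegrees at $u$, so $y_u\le2\deg(u)$.

Put $s=2\delta(G)/n$. We claim that every vertex $u$ satisfies
\begin{equation}\label{eq:point}
x_u^2+y_u\le(n+s)x_u+2\deg(u)-sn .
\end{equation}
If $x_u\le s$, then $x_u^2+y_u\le sx_u+nx_u$, and $2\deg(u)\ge sn$ by the definition of $s$. If $x_u>s$, then $(x_u-s)(n-x_u)\ge0$ gives $x_u^2\le(n+s)x_u-sn$, and we add $y_u\le2\deg(u)$. This proves~\eqref{eq:point}.

By the choice of $v$, we have $\sum_ux_u=2\deg(v)=sn$. Summing~\eqref{eq:point} over all $n$ vertices gives
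\[
\sum_u\,(x_u^2+y_u)\le(n+s)sn+6e(G)-sn^2=6e(G)+s^2n .\qedhere
\]
\end{proof}

The corresponding estimate in~\cite{HLZ} uses only the first of the two bounds on $y_u$. The second bound is what removes the need for an extremal result on $\sum_ux_u^2$.

\subsection{Application to the Fano plane}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The bound on $\ex(n,\Fano)$ is part of Corollary~\ref{cor:links}. Suppose that an $\Fano$-free 3-graph $H$ on $j$ vertices contains $K_5$, and let $v$ be a vertex of minimum degree in $H$. Corollary~\ref{cor:links} and Lemma~\ref{lem:delete} give
\begin{equation}\label{eq:loss}
\co(H)-\co(H-v)\le\Bigl(\frac34+\frac{49}{100}\Bigr)j^3+O(j^2)=\Bigl(\frac54-\frac1{100}\Bigr)j^3+O(j^2).
\end{equation}
Now let $G$ be $\Fano$-free with $n\ge4$ vertices. As long as there is a copy of $K_5$, delete a vertex of minimum degree. We end with a $K_5$-free 3-graph $G'$ on some number $m\ge4$ of vertices. By Lemma~\ref{lem:K5} and Corollary~\ref{cor:links},
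\[
\co(G')\le\frac{5m}2\,e(G')\le\frac5{16}m^4+O(m^3).
\]
Adding the losses~\eqref{eq:loss}, we obtain
\[
\co(G)\le\frac5{16}m^4+\frac54\sum_{j=m+1}^nj^3+O(n^3)=\frac5{16}n^4+O(n^3).\qedhere
\]
\end{proof}

\section{Construction}\label{sec:construction}

The lower bounds in Theorem~\ref{thm:main} come from the standard example $B_n$.

It is $\Fano$-free because every red--blue colouring of the points of $\Fano$ has a monochromatic line. Indeed, we may assume that there are four red points and no red line. The six pairs of these points lie on six different lines, which include all three lines through each of the four points. The other three points are therefore blue, and they form the seventh line.

Let the parts of $B_n$ have sizes $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. A pair meeting both parts has codegree $n-2$, and the codegree of a pair inside one part is the size of the other part. Hence
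\[
e(B_n)=\frac{ab(n-2)}2=\frac18n^3+O(n^2)
\]
and
\begin{equation}\label{eq:Bn}
\co(B_n)=ab(a+b-2)^2+\binom a2b^2+\binom b2a^2=\frac5{16}n^4+O(n^3).
\end{equation}
This completes the proof of Theorem~\ref{thm:main}.

We record two more facts for the next section:
\begin{equation}\label{eq:Bfacts}
\co(B_n)=c_n\,e(B_n),\qquad \co(B_n)-\co(B_{n-1})=\frac54n^3+O(n^2).
\end{equation}
Both sides of the first identity equal $ab\,(n^2-\frac92n+4+ab)$. For the second, note that passing from $B_{n-1}$ to $B_n$ increases one part by one vertex. The polynomial in~\eqref{eq:Bn} has leading part $ab(a+b)^2+a^2b^2$, and both partial derivatives of this part equal $\frac54n^3$ at $a=b=n/2$.

\section{The exact result}\label{sec:exact}

Here we quote one result, which concerns only the number of edges.

\begin{theorem}[Bellmann and Reiher~{\cite[Theorem~1.1]{BR}}]\label{thm:BR}
If $G$ is an $\Fano$-free 3-graph on $n\ge8$ vertices, then $e(G)\le e(B_n)$, with equality only when $G$ is isomorphic to $B_n$.
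\end{theorem}

The following deduction is an instance of Simonovits's progressive induction~\cite{Sim}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The number $g(n)=\exco(n,\Fano)-\co(B_n)$ is a nonnegative integer. By~\eqref{eq:loss} and~\eqref{eq:Bfacts}, there is $n_0\ge8$ such that every $\Fano$-free 3-graph $G$ on $n>n_0$ vertices that contains $K_5$ has a vertex $v$ with
\[
\co(G)-\co(G-v)<\co(B_n)-\co(B_{n-1}).
\]
Let $n>n_0$, and let $G$ attain $\exco(n,\Fano)$. If $G$ contains $K_5$, this inequality gives $g(n)<g(n-1)$. If not, then Lemma~\ref{lem:K5}, Theorem~\ref{thm:BR} and~\eqref{eq:Bfacts} give
\[
\co(B_n)\le\co(G)\le c_n\,e(G)\le c_n\,e(B_n)=\co(B_n),
\]
so $g(n)=0$ and $G$ is isomorphic to $B_n$.

A sequence of nonnegative integers cannot decrease forever, so $g(n_1)=0$ for some $n_1>n_0$. The first case cannot occur when $g(n-1)=0$. By induction, the second case holds for every $n>n_1$ and every extremal $G$.
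\end{proof}

\section{Conclusion}

Two of the four sharp bounds in~\cite{LV} now have proofs by elementary counting. The other two are $\pi_{\ell_2}(K_4)=1/3$ and $\pi_{\ell_2}(K_5)=5/8$, first obtained with flag algebras in~\cite{BCL}, and we were unable to prove either by hand. Lemma~\ref{lem:K5} does give the bound $5/8$ for $K_5$-free 3-graphs of edge density at most $3/4+o(1)$. This restriction does not hold automatically, since Ma and Zhao~\cite{MZ} recently showed that $\pi(K_5)>3/4$.

Among the numerical bounds in~\cite{LV}, the two for the tight cycle $C_5$ have since been replaced by exact values, with computer-assisted proofs; see~\cite{DLPV}. The arguments of this note do not approach the bounds of~\cite{LV} for $\pi(K_4)$ and $\pi(K_4^-)$.

\section{Use of AI}

This note, including its proofs, was produced by an AI model. No step relies on a machine computation. The proofs have not been independently refereed or formally verified.

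\end{document}
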